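\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\tH}{\widetilde H}
\newcommand{\tX}{\widetilde X}
\newcommand{\tP}{\widetilde P}
\newcommand{\bY}{\overline Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}

\title{The optimal gain from unmatched data in binary regression\\ at every sample-size ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary regression in dimension $p$ from $m$ matched pairs, supplemented by $n$ covariates and $n$ responses that carry no pairing. Balabdaoui and Chen proved asymptotic normality of a semi-supervised likelihood estimator, the SSLEMLE, and computed its gain over the matched MLE when $m/n\to\lambda\in(0,1)$. We remove this restriction and determine the optimal gain. Our results hold at every regression vector if $n=o(m^2)$. For smooth links they hold on an open dense set of regression vectors with no condition relating $m$ and $n$. When the level set of the marginal success probability is curved, asymptotic normality in all directions holds exactly when $n=o(m^2)$, and beyond this threshold the gain saturates at order $\sqrt m$. We construct an estimator whose asymptotic mean squared error is at most that of the SSLEMLE in every direction, and can be smaller by a factor $(p+1)/2$. A local minimax theorem shows that it is optimal, constant included: the unavoidable excess over the information bound is an explicit multiple of the squared curvature. The gain in volume of likelihood-ratio confidence regions does not saturate. At an exceptional regression vector, the SSLEMLE can be worse than the matched MLE.
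\end{abstract}

\section{Introduction}

In binary regression, a response $Y\in\{0,1\}$ depends on a covariate $X\in\R^p$ through $\mathbb P(Y=1\mid X)=H(\beta_0^\top X)$, with a known link $H$. Complete pairs are often scarce, while separate lists of covariates and of responses are plentiful. Such unmatched data were studied for linear regression by \citet{AB}, and in combination with a matched sample by \citet{BCa}.

\citet{BC} treated the binary case. There the unmatched data, with link $\tH$ and covariate $\tX$, are informative about a single number, the value at $\beta_0$ of $Q(\beta)=\E\tH(\beta^\top\tX)$. Their Theorems 2 and 3 show that the SSLEMLE is asymptotically normal, with gain
\begin{equation}\label{old}
G^{\rm par}=\frac{1+t}{\sqrt{1+\rho t}},\qquad t=\tau\,\frac nm,
\end{equation}
over the matched MLE. The constants $\tau\ge0$ and $\rho\in[1,2)$ are recalled below. Those theorems assume $m/n\to\lambda\in(0,1)$, and they do not say whether another estimator can gain more. The restriction matters, because the motivation is $n\gg m$. In the data analysis of that paper, $m=50$ and $n=10{,}000=4m^2$.

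Several lines of work bear on these questions. Efficient weighting of aggregate information goes back at least to \citet{IL}; see \citet{Hu} for semiparametric bounds. The reweighting used below is an instance of this idea. With a much larger auxiliary sample, \citet{Chen} obtains the rate $\sqrt n$ for certain linear functions of the parameter in exponential families, where the sets left unidentified by the large sample are affine. \citet{AR} derive Gaussian limits with several rates, under conditions that keep second-order terms negligible. In the mixed-rates theory of \citet{Rad}, the square of a slow component of an M-estimator can enter the limit of a fast one, as happens here. Our lower bound leads to the estimation of a quadratic function of a Gaussian mean. \citet{BN} meet this limit problem in another context and show that it has no regular estimator. We therefore measure efficiency by the largest excess of the risk over the information bound, a criterion from second-order minimax theory \citep{Levit}. In our problem the excess can be the leading term.

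\paragraph{Our contributions.}
Let $K$ be the second fundamental form of the level set of $Q$ through $\beta_0$, in the metric given by the matched Fisher information. The following results hold at every $\beta_0$ if $n=o(m^2)$, and at generic $\beta_0$ for arbitrary $m,n\to\infty$.

First, we find the asymptotic distribution of the SSLEMLE and show that (\ref{old}) must be replaced by
\begin{equation}\label{Gssl}
G_{\rm SSL}=\left\{\frac{1+\rho t}{(1+t)^2}+\frac{2\norm K_F^2+(\tr K)^2}{4m}\right\}^{-1/2},
\end{equation}
where $\norm\cdot_F$ is the Frobenius norm. Second, we construct an estimator, free of tuning parameters, with gain
\begin{equation}\label{Gstar}
G_*=\left\{\frac1{1+t/\rho}+\frac{\norm K_F^2}{2m}\right\}^{-1/2}\ \ge\ G_{\rm SSL}.
\end{equation}
Third, we prove that (\ref{Gstar}) is optimal among all estimators in a local minimax sense. To our knowledge, neither the curvature terms in these formulas nor the matching lower bound have appeared before. Fourth, we show that likelihood-ratio regions keep their $\chi^2_p$ calibration and shrink in volume by the factor $\sqrt{1+t/\rho}$, however large $n$ is. We do not require the covariates to have densities, so intercepts and discrete covariates are allowed.

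\paragraph{Organization of the paper.}
Section 2 gives the assumptions, defines the estimators, and proves existence and consistency. Section 3 contains the weak limits, the gains and the minimax theorem. Section 4 makes the word ``generic'' precise and gives examples. Section 5 concludes. The appendices contain the remaining proofs.

\section{Preliminaries and assumptions}

We observe three independent i.i.d.\ samples. The first consists of pairs $(X_k,Y_k)$, $k\le m$, with $\mathbb P(Y_k=1\mid X_k)=H(\beta_0^\top X_k)$. The second consists of covariates $\tX_1,\dots,\tX_n$ with unknown law $\tP$. The third consists of $n$ Bernoulli variables with success probability $Q(\beta_0)$ and average $\bY$. Put $Q_n(\beta)=n^{-1}\sum_i\tH(\beta^\top\tX_i)$ and
\begin{align*}
\ell_m(\beta)&=\frac1m\sum_{k=1}^m\big\{Y_k\log H(\beta^\top X_k)+(1-Y_k)\log(1-H(\beta^\top X_k))\big\},\\
\ell_n(\beta)&=\bY\log Q_n(\beta)+(1-\bY)\log(1-Q_n(\beta)),\qquad L_w=m\ell_m+wn\ell_n .
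\end{align*}
The matched MLE $\wh\beta_m$ maximizes $\ell_m$, and the SSLEMLE $\wh\beta_{n,m}$ maximizes $L_1$. Any measurable choice of maximizer is allowed, and an estimator is set to $0$ where it is undefined.

All limits are taken as $m\to\infty$ and $n=n_m\to\infty$, with $p$ fixed. The following assumptions hold throughout.
\begin{itemize}
\item (B1): $H$ and $\tH$ are increasing bijections from $\R$ to $(0,1)$, and $H$, $1-H$, $\tH$, $1-\tH$ are log-concave.
\item (B2): For every $R>0$, $\log H(-R\norm X)$ and $\log(1-H(R\norm X))$ are square integrable. The same holds for $(\tH,\tX)$.
\item (B3): $\mathbb P(u^\top X=0)<1$ for every $u\ne0$.
\end{itemize}
These are implied by Assumptions (A1)--(A5) of \citet{BC}. By \citet[Theorem 1(iv)]{DKW}, a link satisfying (B1) has a positive, locally Lipschitz derivative, and $-H'^2/(1-H)\le H''\le H'^2/H$ almost everywhere. Write $\iota=H'^2/\{H(1-H)\}$.

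\begin{lemma}\label{reg}
The matrix $\Sigma_2(\beta)=\E[\iota(\beta^\top X)XX^\top]$ is finite, positive definite and continuous in $\beta$. The function $Q$ has the locally Lipschitz gradient $a(\beta)=\E[\tH'(\beta^\top\tX)\tX]$. If $\tH$ is $C^2$, then so is $Q$, with Hessian $\E[\tH''(\beta^\top\tX)\tX\tX^\top]$.
\end{lemma}

Let $\Sigma_2=\Sigma_2(\beta_0)$, $a=a(\beta_0)$, and
\[
b=Q(\beta_0)(1-Q(\beta_0)),\quad v=b+\operatorname{Var}\tH(\beta_0^\top\tX),\quad d=a^\top\Sigma_2^{-1}a,\quad \tau=\frac db,\quad \rho=\frac vb,\quad t=\tau\frac nm .
\]
In the notation of \citet{BC}, $\rho=2-\kappa$. Let $e=\Sigma_2^{-1/2}a/\sqrt d$ if $a\neq0$, and let $e$ be any unit vector otherwise. Put $\Pi=I-ee^\top$, and for $h\in\R^p$ write $h_1=e^\top h$ and $h_\perp=\Pi h$. If $a\ne0$ and $a(\cdot)$ is differentiable at $\beta_0$ with derivative $B$, define the curvature matrix
\[
K=d^{-1/2}\,\Pi\,\Sigma_2^{-1/2}B\,\Sigma_2^{-1/2}\,\Pi .
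\]
Otherwise set $K=0$. We say that \emph{Condition (C)} holds if at least one of the following does.
\begin{itemize}
\item (C1): $n=o(m^2)$.
\item (C2): $K\ne0$.
\item (C3): The level sets of $Q$ are flat near $\beta_0$, in the sense that for some $C$ and all $\beta,\beta'$ near $\beta_0$,
\[
|Q(\beta')-Q(\beta)-a(\beta)^\top(\beta'-\beta)|\le C\norm{\beta'-\beta}\,|a(\beta)^\top(\beta'-\beta)|.
\]
\end{itemize}
Condition (C1) covers the whole setting of \citet{BC}. Conditions (C2) and (C3) do not involve the sample sizes, and by Proposition \ref{generic} one of them holds at generic $\beta_0$.

\subsection{The corrected estimator}

Define
\begin{gather*}
\wh\Sigma=\frac1m\sum_{k}\iota(\wh\beta_m^\top X_k)X_kX_k^\top,\qquad \wh a=\nabla Q_n(\wh\beta_m),\qquad \wh b=\bY(1-\bY),\\
\wh v=\wh b+\frac1n\sum_i\{\tH(\wh\beta_m^\top\tX_i)-Q_n(\wh\beta_m)\}^2,\qquad \wh w=\wh b/\wh v,\qquad \wh J=m\wh\Sigma+\frac n{\wh v}\,\wh a\wh a^\top .
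\end{gather*}
The weight $\wh w$ accounts for the sampling error in $Q_n$. Let $u_1,\dots,u_p$ satisfy $\sum_ju_ju_j^\top=\wh J^{-1}$; the columns of $\wh J^{-1/2}$ will do. Set
\[
\wh D=\frac12\sum_{j=1}^p\big\{Q_n(\wh\beta_m+u_j)+Q_n(\wh\beta_m-u_j)-2Q_n(\wh\beta_m)\big\},\qquad \wh g=\frac n{\wh v}\,\wh J^{-1}\wh a .
\]
The \emph{corrected estimator} is
\begin{equation}\label{est}
\wh\beta_*=\arg\max_\beta L_{\wh w}(\beta)+\wh D\,\wh g .
\end{equation}
The last term is modeled on the bias formula of \citet{Box} for nonlinear least squares. Symmetric differences replace second derivatives, as in the unscented transform \citep{JU}.

\subsection{Existence and consistency}

We use the local parameter $\beta_h=\beta_0+(m\Sigma_2)^{-1/2}h$, and write
\begin{gather*}
f(h)=\sqrt{n/v}\,\{Q(\beta_h)-Q(\beta_0)\},\qquad \cH_M=\{h:\norm h\le M,\ |f(h)|\le M\},\\
Z_m=\sqrt m\,\Sigma_2^{-1/2}\nabla\ell_m(\beta_0),\qquad W_n=\sqrt{n/v}\,\{\bY-Q_n(\beta_0)\}.
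\end{gather*}

\begin{lemma}\label{stoch}
We have $(Z_m,W_n)\to_d(Z,W)\sim\cN(0,I_{p+1})$. Uniformly over bounded sets of $h$,
\begin{align}
m\{\ell_m(\beta_h)-\ell_m(\beta_0)\}&=h^\top Z_m-\tfrac12\norm h^2+o_P(1),\label{lan}\\
\sqrt{n/v}\,\{\bY-Q_n(\beta_h)\}&=W_n-f(h)+o_P(1).\label{equi}
\end{align}
Moreover, $(m\Sigma_2)^{1/2}(\wh\beta_m-\beta_0)=Z_m+o_P(1)$, $(\wh\Sigma,\wh b,\wh v)\to_P(\Sigma_2,b,v)$, and $\wh a=a(\wh\beta_m)+O_P(n^{-1/2})$.
\end{lemma}

Lemmas \ref{reg} and \ref{stoch} are proved in Appendix \ref{appA}. Neither they nor the next result use Condition (C).

\begin{prop}\label{loc}
Let $w$ be a possibly random weight with $\rho w\to_P\omega\in(0,\infty)$. For fixed $A\ge0$ let $\mathcal S_A=\{h:L_w(\beta_h)\ge L_w(\beta_0)-A\}$. Then
$\lim_{M\to\infty}\liminf_m\mathbb P(\mathcal S_A\subset\cH_M)=1$.
In particular, $L_w$ has a maximizer with probability tending to one, and its maximizers are $\sqrt m$-consistent. Uniformly on each $\cH_M$,
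\begin{equation}\label{crit}
L_w(\beta_h)-L_w(\beta_0)=h^\top Z_m-\tfrac12\norm h^2+\omega\{f(h)W_n-\tfrac12f(h)^2\}+o_P(1).
\end{equation}
\end{prop}

\begin{proof}
Let $\Lambda(h)$ be the left side of (\ref{lan}). Up to a term free of $\beta$, $\ell_n(\beta)=-\kl(\bY,Q_n(\beta))$, where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws. Since $n\kl(\bY,Q_n(\beta_0))=O_P(1)$, there is a nonnegative $A_m=O_P(1)$ such that
\begin{equation}\label{basic}
\Lambda(h)-wn\kl(\bY,Q_n(\beta_h))\ge-A_m\qquad\text{for all }h\in\mathcal S_A .
\end{equation}
The set $\{\Lambda\ge-A_m\}$ contains $0$ and is convex by (B1). By (\ref{lan}), it misses the sphere of radius $M$ with limiting probability close to one when $M$ is large. Hence $\sup_{\mathcal S_A}\norm h=O_P(1)$, and then $\sup_{\mathcal S_A}\Lambda=O_P(1)$. Now (\ref{basic}), the inequality $\kl(y,q)\ge2(y-q)^2$ and (\ref{equi}) give $\sup_{\mathcal S_A}|f|=O_P(1)$. A maximizer exists whenever $\mathcal S_0$ is bounded, by continuity.

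Finally, $\kl(y,q)=(1+o(1))(y-q)^2/(2b)$ as $y,q\to Q(\beta_0)$. So (\ref{equi}) gives $wn\kl(\bY,Q_n(\beta_h))=\frac\omega2(W_n-f(h))^2+o_P(1)$ uniformly on $\cH_M$, which proves (\ref{crit}).
\end{proof}

\section{Weak convergence and the statistical gain}

Condition (C) is assumed throughout this section. Put
\[
\alpha=\sqrt{t/\rho}=\sqrt{\frac{nd}{mv}},\qquad \gamma=\frac1{\sqrt{1+\alpha^2}},\qquad s=\alpha\gamma,\qquad \varepsilon=\gamma+\frac{\norm K_F}{\sqrt m}.
\]
Thus $\gamma^2+s^2=1$. The linear part of $f$ is $\alpha h_1$, and we write $r(h)=f(h)-\alpha h_1$. This remainder need not be small, or even bounded. We therefore use the curved coordinates
\[
\Xi(h)=\{\gamma h_1+sf(h)\}e+h_\perp,\qquad\text{and we put}\qquad \Delta_m=(\gamma e^\top Z_m+sW_n)e+\Pi Z_m .
\]
By Lemma \ref{stoch}, $\Delta_m\to_d\cN(0,I_p)$.

\subsection{The asymptotic distribution}

The next two lemmas are proved in Appendix \ref{appB}.

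\begin{lemma}\label{geom}
Fix $M\ge 0$.
\begin{itemize}
\item[(i)] $\sup_{\norm h\le M}\gamma\{|r(h)|+\norm{\nabla r(h)}\}\to0$.
\item[(ii)] Uniformly over $h\in\cH_M$, with $\xi=\Xi(h)$,
\[
h_1=\gamma\xi_1-\frac{\xi^\top K\xi}{2\sqrt m}+o(\varepsilon),\qquad f(h)=s\xi_1+o(1).
\]
\item[(iii)] For large $m$, $\Xi(\cH_{M+1})$ contains the ball $\{\norm\xi\le M\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{corr}
We have $\displaystyle\wh D\,(m\Sigma_2)^{1/2}\wh g=\frac{\tr K}{2\sqrt m}\,e+o_P(\varepsilon)$.
\end{lemma}

\begin{theorem}\label{limit}
Assume (B1)--(B3) and (C). Let $\wh h=(m\Sigma_2)^{1/2}(\wh\beta_{n,m}-\beta_0)$ and $h^*=(m\Sigma_2)^{1/2}(\wh\beta_*-\beta_0)$. Then $\wh h_\perp$ and $h^*_\perp$ both equal $\Pi Z_m+o_P(1)$, and
\begin{align*}
\wh h_1&=\frac{e^\top Z_m+\sqrt{\rho t}\,W_n}{1+t}-\frac{Z_m^\top KZ_m}{2\sqrt m}+o_P(\varepsilon),\\
h^*_1&=\frac{e^\top Z_m+\sqrt{t/\rho}\,W_n}{1+t/\rho}-\frac{Z_m^\top KZ_m-\tr K}{2\sqrt m}+o_P(\varepsilon).
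\end{align*}
\end{theorem}

\begin{proof}
Let $w$ be as in Proposition \ref{loc}, and let $h^w$ maximize $L_w(\beta_h)$. Insert Lemma \ref{geom}(ii) into (\ref{crit}). Uniformly on each $\cH_M$, with $\xi=\Xi(h)$,
\begin{equation}\label{quad}
L_w(\beta_h)-L_w(\beta_0)=\xi_1(\gamma e^\top Z_m+\omega sW_n)-\tfrac12(\gamma^2+\omega s^2)\xi_1^2+\xi_\perp^\top Z_m-\tfrac12\norm{\xi_\perp}^2+o_P(1).
\end{equation}
The quadratic on the right is strongly concave with modulus $\min(1,\omega)$. Its maximizer $\xi^\omega=O_P(1)$ is given by
\[
\xi^\omega_\perp=\Pi Z_m,\qquad \gamma\xi_1^\omega=\frac{e^\top Z_m+\omega\alpha W_n}{1+\omega\alpha^2}.
\]
By Proposition \ref{loc} and Lemma \ref{geom}(iii), both $h^w$ and a preimage of $\xi^\omega$ under $\Xi$ lie in $\cH_M$, with limiting probability close to one when $M$ is large. Comparing (\ref{quad}) at these two points gives $\Xi(h^w)=\xi^\omega+o_P(1)$. Hence $h^w_\perp=\Pi Z_m+o_P(1)$ and, by Lemma \ref{geom}(ii),
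\[
h^w_1=\gamma\xi^\omega_1-\frac{Z_m^\top KZ_m}{2\sqrt m}+o_P(\varepsilon).
\]
For the SSLEMLE take $w=1$, so that $\omega=\rho$. For $\wh\beta_*$ take $w=\wh w$, so that $\omega=1$, and add the term in Lemma \ref{corr}.
\end{proof}

\begin{rem}[The threshold for normality]
If $n=o(m^2)$, then $m^{-1/2}=o(\gamma)$. The quadratic terms drop out, and both estimators are asymptotically normal in every direction. For $m/n\to\lambda$, the statement on $\wh\beta_{n,m}$ is Theorem 2 of \citet{BC}. If instead $K\ne0$ and $n/m^2\to\eta\in(0,\infty]$ along a subsequence, then along it
\[
m\,a^\top(\wh\beta_{n,m}-\beta_0)\to_d\sqrt{v/\eta}\;W-\tfrac12\sqrt d\;Z^\top KZ .
\]
This law has a positive fourth cumulant. So when $K\neq0$, the condition $n=o(m^2)$ is also necessary for asymptotic normality in the direction $a$.
\end{rem}

\subsection{The statistical gain}

Since the limits need not be centered, we use mean squared errors in place of variances. Call $S_m$ an \emph{asymptotic MSE matrix} of an estimator $\wh\beta$ if, for every sequence $x_m\neq0$, the variables
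\[
x_m^\top(\wh\beta-\beta_0)\big/(x_m^\top S_mx_m)^{1/2}
\]
are tight and all their weak limit points have second moment one. This determines $S_m$ up to factors $1+o(1)$ in the positive semidefinite order. For the matched MLE, $S_m=(m\Sigma_2)^{-1}$. The gains are
\[
G^{\rm par}=\left\{\frac{\det\big((m\Sigma_2)^{-1}\big)}{\det S_m}\right\}^{1/2},\qquad G^{\rm pred}(x)=\left\{\frac{x^\top(m\Sigma_2)^{-1}x}{x^\top S_mx}\right\}^{1/2}.
\]
Since $H'>0$, the delta method shows that $G^{\rm pred}(x)$ is also the gain for estimating $H(\beta_0^\top x)$ at a fixed $x\neq0$. For centered Gaussian limits these are the definitions of \citet{BC}. Let $\theta_x$ be the angle between $\Sigma_2^{-1/2}x$ and $e$.

\begin{theorem}\label{gain}
Assume (B1)--(B3) and (C). Let $G=G_{\rm SSL}$ of (\ref{Gssl}) for the SSLEMLE, and $G=G_*$ of (\ref{Gstar}) for the corrected estimator. In each case
$S_m=(m\Sigma_2)^{-1/2}(\Pi+G^{-2}ee^\top)(m\Sigma_2)^{-1/2}$
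is an asymptotic MSE matrix. Consequently,
\[
G^{\rm par}=G,\qquad G^{\rm pred}(x)=\big(\sin^2\theta_x+G^{-2}\cos^2\theta_x\big)^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $y=(m\Sigma_2)^{-1/2}x_m$. By Theorem \ref{limit}, the error $x_m^\top(\wh\beta-\beta_0)$ equals $\pi_m(Z_m,W_n)+o_P(\norm{y_\perp}+|y_1|\varepsilon)$, where $\pi_m$ is a polynomial of degree at most two. Under the standard normal law, the linear and even parts of $\pi_m$ are orthogonal. Also $\E Z^\top KZ=\tr K$ and $\operatorname{Var}(Z^\top KZ)=2\norm K_F^2$. It follows that
\[
\E\,\pi_m(Z,W)^2=\norm{y_\perp}^2+y_1^2G^{-2}=x_m^\top S_mx_m .
\]
In both cases $G^{-1}\asymp\varepsilon$, so the remainder is negligible. The normalized polynomials lie on the unit sphere of a finite-dimensional space. Along any subsequence on which they converge, the continuous mapping theorem gives a limit with second moment one.
\end{proof}

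\begin{rem}[Comparison of the estimators]\label{comp}
A direct calculation gives
\[
G_{\rm SSL}^{-2}-G_*^{-2}=\frac{(\rho-1)^2t}{(1+t)^2(\rho+t)}+\frac{(\tr K)^2}{4m}\ \ge0 .
\]
If $m/n\to\lambda\in(0,1)$, the improvement is strict whenever $\tau>0$ and $\rho>1$, although the limit of $G_*^2/G_{\rm SSL}^2$ is at most $9/8$. If $K\ne0$ and $n/m^2\to\infty$, then
\[
G_*\sim\frac{\sqrt{2m}}{\norm K_F},\qquad \frac{G_*^2}{G_{\rm SSL}^2}\to1+\frac{(\tr K)^2}{2\norm K_F^2}\le\frac{p+1}2 .
\]
Section \ref{gauss} gives a case of equality. In this regime, extrapolating (\ref{old}) overstates the gain by a factor of order $\sqrt n/m$. For prediction, the curvature matters at leading order only in directions with $\sin^2\theta_x=O(1/m)$, which are those with the largest gains.
\end{rem}

The gain saturates because a very large unmatched sample confines $\beta$ to a thin shell around a curved surface. A confidence region that follows the surface continues to shrink.

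\begin{theorem}\label{wilks}
Assume (B1)--(B3) and (C). For $q>0$ let $\mathcal C_{n,m}=\{\beta:2(\max L_{\wh w}-L_{\wh w}(\beta))\le q\}$, and define $\mathcal C_m$ likewise from $m\ell_m$. Then
\[
\mathbb P(\beta_0\in\mathcal C_{n,m})\to\mathbb P(\chi_p^2\le q),\qquad \frac{\operatorname{vol}(\mathcal C_m)}{\operatorname{vol}(\mathcal C_{n,m})}=(1+o_P(1))\sqrt{1+t/\rho}.
\]
\end{theorem}

\begin{proof}
By (\ref{quad}) with $\omega=1$ and the argument following it,
\[
2\{\max L_{\wh w}-L_{\wh w}(\beta_h)\}=\norm{\Xi(h)-\Delta_m}^2+o_P(1)
\]
uniformly on each $\cH_M$. Taking $h=0$ gives the coverage. In the coordinate $h$, the region is contained in $\mathcal S_{q/2}$. By Proposition \ref{loc} and Lemma \ref{geom}(iii), its image under $\Xi$ therefore lies between two balls with center $\Delta_m$ and radii $\sqrt q+o_P(1)$.

The map $\Xi$ fixes $h_\perp$, and $e^\top\Xi(h)=\{h_1+\gamma sr(h)\}/\gamma$. By Lemma \ref{geom}(i), on each fixed ball $\Xi$ is eventually injective, with Jacobian determinant $(1+o(1))/\gamma$. So the region has $h$-volume $(1+o_P(1))\gamma$ times that of a ball of radius $\sqrt q$. By (\ref{lan}) and concavity, the same holds for $\mathcal C_m$ without the factor $\gamma$.
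\end{proof}

\subsection{Optimality of the gain}

We now let the parameter $\vartheta=(\beta,P')$ vary around $\vartheta_0=(\beta_0,\tP)$, where $P'$ is the law of the unmatched covariates. The law of $X$ stays fixed and may be known. We use the neighborhoods
\[
\Theta_M=\Big\{(\beta_h,P'):\ h\in\cH_M,\ \ P'\ll\tP,\ \ n\int\Big(\frac{dP'}{d\tP}-1\Big)^2d\tP\le M^2\Big\}.
\]
By Lemma \ref{alt} below, their points cannot be consistently distinguished from $\vartheta_0$. Let $a_\vartheta$ and $v_\vartheta$ denote $a$ and $v$ computed under $\vartheta$. All other symbols keep their values at $\vartheta_0$. For an arbitrary sequence $x=x_m\ne0$, define the information bound and the curvature term by
\[
V(\vartheta)=x^\top\Big\{m\Sigma_2(\beta)+\frac n{v_\vartheta}a_\vartheta a_\vartheta^\top\Big\}^{-1}x,\qquad \mathcal E=\frac{\norm K_F^2}{2m^2}\,x^\top\Sigma_2^{-1}x\,\cos^2\theta_x .
\]
By Theorem \ref{gain}, $\sigma^2=V(\vartheta_0)+\mathcal E$ is the asymptotic MSE of $x^\top\wh\beta_*$. We show that $\mathcal E$ is the minimax excess of the risk over $V$. Three lemmas are needed; they are proved in Appendix \ref{appC}.

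\begin{lemma}\label{gausslem}
Let $g(\xi)=l^\top\xi+\frac12\xi^\top A\xi$ with $A$ symmetric, and let $N\sim\cN(0,I_p)$. There is no measurable $T$ and $\delta>0$ such that
\[
\E\{T(\xi+N)-g(\xi)\}^2\le\norm{\nabla g(\xi)}^2+\tfrac12\norm A_F^2-\delta\qquad\text{for all }\xi\in\R^p .
\]
\end{lemma}

\begin{lemma}\label{reduce}
Put $y=(m\Sigma_2)^{-1/2}x/\sigma$ and
\[
g_m(\xi)=y_\perp^\top\xi+y_1\Big(\gamma\xi_1-\frac{\xi^\top K\xi}{2\sqrt m}\Big)=:l_m^\top\xi+\tfrac12\xi^\top A_m\xi .
\]
Then $\norm{l_m}^2+\frac12\norm{A_m}_F^2=1$ and $\mathcal E/\sigma^2=\frac12\norm{A_m}_F^2$. Uniformly over $\vartheta=(\beta_h,P')\in\Theta_M$, with $\xi=\Xi(h)$,
\[
x^\top(\beta_h-\beta_0)/\sigma=g_m(\xi)+o(1),\qquad V(\vartheta)/\sigma^2=\norm{\nabla g_m(\xi)}^2+o(1).
\]
\end{lemma}

\begin{lemma}\label{alt}
(i) Along any sequence $\vartheta=(\beta_h,P')\in\Theta_M$, the law of the data is contiguous with respect to its law under $\vartheta_0$, and $\Delta_m-\Xi(h)\to_d\cN(0,I_p)$.

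(ii) For each $\xi\in\R^p$ and all large $m$, there is $(\beta_h,P')\in\Theta_{\norm\xi+1}$ with $\Xi(h)=\xi$ whose log-likelihood ratio against $\vartheta_0$ is $\xi^\top\Delta_m-\frac12\norm\xi^2+o_P(1)$ under $\vartheta_0$.
\end{lemma}

Likelihood estimators need not have moments, so we truncate the loss. For an estimator $T$ of $x^\top\beta$, let
\[
\Ex_M(T)=\sup_{\vartheta\in\Theta_M}\frac{\E_\vartheta\big[(T-x^\top\beta)^2\wedge M\sigma^2\big]-V(\vartheta)-\mathcal E}{\sigma^2}.
\]
This quantity is nondecreasing in $M$.

\begin{theorem}\label{minimax}
Assume (B1)--(B3) and (C). For every sequence $x_m\ne0$,
\[
\lim_{M\to\infty}\liminf_{m\to\infty}\,\inf_T\Ex_M(T)=0,
\]
where the infimum is over all estimators. The corrected estimator attains this bound: for every $M$,
\[
\limsup_{m\to\infty}\Ex_M(x^\top\wh\beta_*)\le0 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Theorem \ref{limit} says that, under $\vartheta_0$,
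\[
x^\top(\wh\beta_*-\beta_0)/\sigma=g_m(\Delta_m)-\tfrac12\tr A_m+o_P(1).
\]
By Lemma \ref{alt}(i), this remains true along any sequence $(\beta_h,P')\in\Theta_M$. Every subsequence has a further subsequence on which $\Xi(h)\to\xi$ and $(l_m,A_m)\to(l,A)$. Let $g$ be the limit of $g_m$. Lemmas \ref{reduce} and \ref{alt}(i) give
\[
x^\top(\wh\beta_*-\beta_h)/\sigma\to_d g(\xi+N)-g(\xi)-\tfrac12\tr A=\nabla g(\xi)^\top N+\tfrac12(N^\top AN-\tr A).
\]
The second moment of this limit is $\norm{\nabla g(\xi)}^2+\frac12\norm A_F^2$, which is also the limit of $(V(\vartheta)+\mathcal E)/\sigma^2$. The truncated loss is bounded and continuous, so the upper bound follows.

\emph{Lower bound.} Suppose the double limit is less than $-\delta$ for some $\delta>0$. Then there are $m_j\uparrow\infty$ and estimators $T_j$ with $\Ex_j(T_j)\le-\delta$ at $m=m_j$. Put $U_j=(T_j-x^\top\beta_0)/\sigma$. Along a subsequence, $(l_m,A_m)\to(l,A)$, and under $\vartheta_0$ the pair $(U_j,\Delta_{m_j})$ converges weakly in $[-\infty,\infty]\times\R^p$ to some $(U,N)$, with $N$ standard normal.

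Fix $\xi$ and $L>0$. The alternative of Lemma \ref{alt}(ii) belongs to $\Theta_j$ for large $j$. A change of measure, Lemma \ref{reduce} and Fatou's lemma for weak convergence yield
\[
\E\Big[\big\{(U-g(\xi))^2\wedge L\big\}\exp\big(\xi^\top N-\tfrac12\norm\xi^2\big)\Big]\le\norm{\nabla g(\xi)}^2+\tfrac12\norm A_F^2-\delta .
\]
Let $L\to\infty$. The case $\xi=0$ shows that $\E U^2<\infty$. By Jensen's inequality, the untruncated bound also holds with $U$ replaced by $T(N)=\E[U\mid N]$. Its left side is then $\E\{T(\xi+N)-g(\xi)\}^2$, which contradicts Lemma \ref{gausslem}.
\end{proof}

\begin{rem}
If $n=o(m^2)$ or $K=0$, then $A_m\to0$ and $V(\vartheta)/\sigma^2\to1$, and Theorem \ref{minimax} is a local asymptotic minimax theorem of the usual kind. If $K\neq0$, $n/m^2\to\infty$ and $x=a$, then $V(\vartheta_0)=o(\mathcal E)$. The local maximum risk of every estimator of $a^\top\beta$ is then at least $(1+o(1))\,d\norm K_F^2/(2m^2)$, in the iterated limit of the theorem. Thus no estimator avoids the saturation of the gain.
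\end{rem}

\section{The gain in some specific settings}

\subsection{Generic regression vectors}

\begin{prop}\label{generic}
Let $\tH$ be $C^2$. There is a closed nowhere dense set $\mathcal Z\subset\R^p$, depending only on $\tH$ and $\tP$, such that (C2) or (C3) holds at every $\beta_0\notin\mathcal Z$. If $Q$ is real analytic on $\R^p\setminus\{0\}$, then $\mathcal Z$ has Lebesgue measure zero.
\end{prop}

\begin{proof}
Let $P_\beta=\norm{a(\beta)}^2I-a(\beta)a(\beta)^\top$ and $\Phi(\beta)=P_\beta\nabla^2Q(\beta)P_\beta$. Both $a(\cdot)$ and $\Phi$ are continuous, and (C2) is equivalent to $\Phi(\beta_0)\ne0$. Let $\mathcal Z$ be the union of the boundaries of the closed sets $\{a(\cdot)=0\}$ and $\{\Phi=0\}$. It is closed and nowhere dense. In the analytic case it is null, because an analytic function on a connected open set vanishes either everywhere or only on a null set.

Suppose that $\beta_0\notin\mathcal Z$ and that (C2) fails. If $a(\beta_0)=0$, then $Q$ is constant near $\beta_0$, and (C3) holds. Otherwise, on a small ball around $\beta_0$, $\norm{a(\beta)}$ is bounded away from zero and the quadratic form $\nabla^2Q(\beta)$ vanishes on $a(\beta)^\perp$. Hence $|u^\top\nabla^2Q(\beta)u|\le C\norm u\,|a(\beta)^\top u|$ there, for all $u$. For $\beta,\beta+u$ in the ball, $\phi(z)=Q(\beta+zu)$ therefore satisfies $|\phi''|\le C\norm u|\phi'|$ on $[0,1]$. Gronwall's inequality gives $|\phi'(z)-\phi'(0)|\le\{\exp(C\norm u)-1\}|\phi'(0)|$. Integrating over $[0,1]$ gives (C3).
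\end{proof}

For the logistic and probit links, $Q$ is analytic away from $0$ if $\tX$ is bounded or has a nondegenerate Gaussian law. In the bounded case, $\tH$ extends holomorphically to a strip. In the Gaussian case, the integral of a bounded function against a normal law is analytic in the mean and the variance. For these designs, Theorems \ref{limit}--\ref{minimax} hold at almost every $\beta_0$, for all $m,n\to\infty$.

\subsection{Gaussian covariates}\label{gauss}

Let each link be logistic or probit. Let $\tX\sim\cN(\mu,\Sigma)$, with $\Sigma$ nonsingular and $\mu^\top\beta_0\ne0$, and put $S=\beta_0^\top\tX$. The functions $z\tH'(z)$ and $\tH''(z)$ are odd and have a constant nonzero sign on $(0,\infty)$. As $S$ is normal and not centered, $a^\top\beta_0=\E[S\tH'(S)]\ne0$ and $\E\tH''(S)\ne0$.

If $u\neq0$ is orthogonal to $\mu$ and to $\Sigma\beta_0$, then $u^\top\tX$ is centered and independent of $S$. Hence
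\[
a^\top u=0,\qquad u^\top Bu=u^\top\Sigma u\;\E\tH''(S)\ne0 .
\]
Such a $u$ exists whenever $p\ge3$, and (C2) then holds.

Now let $p\ge2$ and $\Sigma=I$, let $\mu$ be parallel to $\beta_0$, and let $X$ have the law of $\tX$. Then $a$ is parallel to $\beta_0$, and $B$ and $\Sigma_2$ act as nonzero scalars on $\beta_0^\perp$. So $K$ is a nonzero multiple of $\Pi$. By Remark \ref{comp}, when $n/m^2\to\infty$ the asymptotic MSE of the SSLEMLE at the mean covariate $x=\mu$ is $(p+1)/2$ times that of the corrected estimator.

\subsection{Example with no gain}

If $\tH(-z)=1-\tH(z)$ and $\tX$ is symmetric about $0$, then $Q\equiv1/2$. \citet{BC} observed that the SSLEMLE has no gain under such symmetry when $m/n\to\lambda$. Here (C3) holds and $G_{\rm SSL}=G_*=1$. By Theorem \ref{minimax}, no estimator gains in the local minimax sense, whatever the size of $n$.

\subsection{Example with a loss}

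Under (C), both estimators have limiting gains of at least one. The next result shows that (C) cannot be dropped. Its example satisfies all the assumptions of \citet{BC} except the one on $m/n$.

\begin{prop}\label{loss}
Let $p=1$ and $\beta_0=1$, and let both links be logistic. Let $X$ and $\tX$ follow the mixture of the uniform laws on $[1,2]$ and $[-4,-3]$ for which $a=0$. If $n/m^2\to\eta$ and $\eta>0$ is small enough, then the SSLEMLE has a strictly larger asymptotic MSE than the matched MLE.
\end{prop}

\begin{proof}
We have $B=-\E[\tX\tH'(\tX)\cdot\tX\tanh(\tX/2)]$. The positive and negative parts of $\tX\tH'(\tX)$ have equal means, and $z\tanh(z/2)$ is larger on $[-4,-3]$ than on $[1,2]$. So $B>0$. Also $\rho>1$.

Locally uniformly, $f(h)\to\nu h^2/2$ with $\nu=\sqrt{\eta/v}\,B/\Sigma_2$. By Proposition \ref{loc} and the argmax theorem, $\sqrt{m\Sigma_2}(\wh\beta_{n,m}-\beta_0)$ converges weakly to the minimizer $h$ of
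\[
(h-Z)^2+\rho(W-\nu h^2/2)^2 .
\]
The minimizer is unique when $Z\ne0$: it satisfies $hZ\ge0$, and on that half-line the criterion is strictly convex in $h^2$.

Comparison with $h=0$ gives $(h-Z)^2\le Z^2+\rho W^2$, so all moments of $h$ are bounded uniformly in $\nu$. The first-order condition is $Z=h(1-\zeta)$, where $\zeta=\rho\nu(W-\nu h^2/2)$. Thus $h=Z+\rho\nu ZW+O(\nu^2)$ in every $L^k$ with $k<\infty$, and
\[
\E h^2-1=\E[h^2(2\zeta-\zeta^2)]=(4\rho^2-3\rho-\rho^2)\nu^2+O(\nu^3)=3\rho(\rho-1)\nu^2+O(\nu^3).
\]
This is positive for small $\nu>0$.
\end{proof}

\section{Conclusions, discussion and future work}

When the level set of the marginal success probability is curved, the optimal gain from unmatched data grows like $\sqrt{n/m}$ between $n\asymp m$ and $n\asymp m^2$, and then levels off at $\sqrt{2m}/\norm K_F$. The estimator (\ref{est}) attains this gain throughout, without knowing which regime applies.

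Three questions remain open. The first is the optimal risk when $\beta_0\in\mathcal Z$ and $n$ is at least of order $m^2$. This can include $\beta_0=0$ under a symmetric link, and Proposition \ref{loss} shows that the behavior on $\mathcal Z$ can be different. The second concerns the smaller model in which the two covariate laws are known to coincide, since our lower bound lets them vary separately. The third is the case of growing $p$. All our results are asymptotic with $p$ fixed, and we have not studied their finite-sample accuracy.

\begin{thebibliography}{99}
\bibitem[Antoine and Renault(2012)]{AR} B.~Antoine and E.~Renault. Efficient minimum distance estimation with multiple rates of convergence. \emph{J. Econometrics}, 170:350--367, 2012.
\bibitem[Azadkia and Balabdaoui(2024)]{AB} M.~Azadkia and F.~Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25, 2024.
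\bibitem[Balabdaoui and Chen(2026a)]{BCa} F.~Balabdaoui and J.~Chen. Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649, 2026a.
\bibitem[Balabdaoui and Chen(2026b)]{BC} F.~Balabdaoui and J.~Chen. Unmatched data augmentation for classification with Linkit regression. arXiv:2611.37587, 2026b.
\bibitem[Bei and Navjeevan(2026)]{BN} X.~Bei and M.~Navjeevan. Inference under first-order degeneracy. arXiv:2602.07377, 2026.
\bibitem[Bhattacharyya(1946)]{Bh} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8:1--14, 1946.
\bibitem[Box(1971)]{Box} M.~J. Box. Bias in nonlinear estimation. \emph{J. Roy. Statist. Soc. B}, 33:171--201, 1971.
\bibitem[Chen(2026)]{Chen} Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.
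\bibitem[D\"umbgen et~al.(2017)]{DKW} L.~D\"umbgen, P.~Kolesnyk, and R.~A. Wilke. Bi-log-concave distribution functions. \emph{J. Statist. Plann. Inference}, 184:1--17, 2017.
\bibitem[Hodges and Lehmann(1951)]{HL} J.~L. Hodges and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. In \emph{Proc. Second Berkeley Symp.}, pages 13--22, 1951.
\bibitem[Hu et~al.(2022)]{Hu} W.~Hu, R.~Wang, W.~Li, and W.~Miao. Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200, 2022.
\bibitem[Imbens and Lancaster(1994)]{IL} G.~W. Imbens and T.~Lancaster. Combining micro and macro data in microeconometric models. \emph{Rev. Econom. Stud.}, 61:655--680, 1994.
\bibitem[Julier and Uhlmann(2004)]{JU} S.~J. Julier and J.~K. Uhlmann. Unscented filtering and nonlinear estimation. \emph{Proc. IEEE}, 92:401--422, 2004.
\bibitem[Levit(1980)]{Levit} B.~Ya. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.}, 25:552--568, 1980.
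\bibitem[Pollard(1991)]{Pol} D.~Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7:186--199, 1991.
\bibitem[Radchenko(2008)]{Rad} P.~Radchenko. Mixed-rates asymptotics. \emph{Ann. Statist.}, 36:287--309, 2008.
\bibitem[van~der Vaart(1998)]{vdV} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\section{Proofs of the preliminary lemmas}\label{appA}

\begin{proof}[Proof of Lemma \ref{reg}]
We use the envelope from the proof of Lemma 8 in \citet{BC}. Let $\norm\beta\le R$ and $z=\beta^\top x$. Concavity gives
\[
\norm x\frac{H'(z)}{H(z)}\le\log H(z)-\log H(z-\norm x)\le|\log H(-(R+1)\norm x)|.
\]
Likewise, $\norm xH'(z)/(1-H(z))\le|\log(1-H((R+1)\norm x))|$. Multiplying these bounds and using (B2), we get $\norm x^2\iota(\beta^\top x)\le F_R(x)$ with $\E F_R(X)<\infty$. Dominated convergence, $\iota>0$ and (B3) now give the claims on $\Sigma_2(\beta)$.

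Let $\widetilde F_R$ be the corresponding envelope for $\tH$. Both $\tH'^2$ and, almost everywhere, $|\tH''|$ are at most $\tH'^2/\{\tH(1-\tH)\}$. So on $\{\norm\beta\le R\}$, the map $\beta\mapsto\tH'(\beta^\top x)x$ has norm at most $\widetilde F_R(x)^{1/2}$ and Lipschitz constant at most $\widetilde F_R(x)$. The claims on $Q$ follow by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stoch}]
The first claim follows from the central limit theorem and the independence of the samples.

A model whose root density is continuously differentiable in the parameter, and whose Fisher information is continuous, is locally asymptotically normal \citep[Lemma 7.6 and Theorem 7.2]{vdV}. By Lemma \ref{reg}, this gives (\ref{lan}) for each $h$. Pointwise convergence in probability of concave functions on $\R^p$ to a finite deterministic limit is uniform on compact sets \citep{Pol}. Applying this after subtracting $h^\top Z_m$ gives the uniformity. Concavity and (\ref{lan}) then give the expansion of $\wh\beta_m$.

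The functions $\tH(\beta^\top\cdot)$, $\norm\beta\le R$, are Lipschitz in $\beta$ with the square integrable constant $\widetilde F_R^{1/2}$. Such a class is Donsker \citep[Example 19.7]{vdV}. By asymptotic equicontinuity, $\sqrt n\{(Q_n-Q)(\beta_h)-(Q_n-Q)(\beta_0)\}=o_P(1)$ uniformly over bounded $h$. This is (\ref{equi}).

Consistency of $\wh\Sigma$, $\wh b$ and $\wh v$ follows from the uniform law of large numbers for continuous, dominated families. Finally, $\wh\beta_m$ is independent of the $\tX_i$. Given $\wh\beta_m$ with $\norm{\wh\beta_m}\le R$, the vector $\wh a$ has mean $a(\wh\beta_m)$ and total variance at most $\E\widetilde F_R(\tX)/n$.
\end{proof}

\section{Proofs of convergence}\label{appB}

The assumptions are invariant, and the estimators equivariant, under an invertible linear change of the covariates. In Appendices \ref{appB} and \ref{appC} we therefore take $\Sigma_2=I$. Then $a=\norm ae$, and $K=\Pi B\Pi/\norm a$ when $K\ne0$. Note that if $K=0$, then (C1) or (C3) holds.

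\begin{proof}[Proof of Lemma \ref{geom}]
(i) Since $a(\cdot)$ is locally Lipschitz, $|r|+\norm{\nabla r}=O(\sqrt n/m)$ on $\{\norm h\le M\}$. If $a\ne0$, then $\gamma\le1/\alpha=O(\sqrt{m/n})$, and the claim follows. If $a=0$, then either (C1) holds and $\sqrt n/m\to0$, or (C3) holds and $Q$ is constant near $\beta_0$.

(ii) From $f=\alpha h_1+r$ we get the exact identities
\begin{equation}\label{ident}
h_1=\gamma\xi_1-\gamma s\,r(h),\qquad f(h)=s\xi_1+\gamma^2r(h).
\end{equation}
With (i), they give the claim on $f$. Since $\xi$ is bounded on $\cH_M$, they also give $h_1=O(\gamma)+o(1)$. It remains to evaluate $\gamma sr$.

Suppose $K=0$. Under (C1), $r\to0$. Under (C3),
\[
|r(h)|\le CMm^{-1/2}|\alpha h_1|\le CMm^{-1/2}(M+|r(h)|)
\]
on $\cH_M$, so again $r\to0$. In both cases $\gamma sr=o(\gamma)$.

Suppose $K\ne0$. We have $\gamma s=s^2/\alpha$, $s^2=1-\gamma^2$ and $h_\perp=\xi_\perp$. A second-order expansion of $Q$ at $\beta_0$ gives
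\[
\gamma s\,r(h)=\frac{s^2}{\sqrt m}\Big\{\frac{h^\top Bh}{2\norm a}+o(1)\Big\}=\frac1{\sqrt m}\Big\{\frac{\xi^\top K\xi}2+O(\gamma)+o(1)\Big\}.
\]
Both error terms contribute $o(\varepsilon)$.

(iii) Let $\norm\xi\le M$. By (i), the continuous function $z\mapsto z+\gamma s\,r(ze+\xi_\perp)-\gamma\xi_1$ changes sign on $[\gamma\xi_1-1,\gamma\xi_1+1]$ for large $m$, uniformly in $\xi$. If $z$ is a root, then $h=ze+\xi_\perp$ satisfies $\Xi(h)=\xi$ and $\norm h\le M+1$. By (\ref{ident}) and (i), also $|f(h)|\le M+1$ for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{corr}]
Put $\wh\alpha^2=n\wh a^\top\wh\Sigma^{-1}\wh a/(m\wh v)$. The Sherman--Morrison formula gives
\[
\wh g=\frac n{m\wh v}\,\frac{\wh\Sigma^{-1}\wh a}{1+\wh\alpha^2},\qquad m\wh J^{-1}=\wh\Sigma^{-1}-\wh g\,\wh a^\top\wh\Sigma^{-1}.
\]
In particular, $\sqrt{m/n}\,\norm{\wh g}=O_P(1)\,\wh\alpha/(1+\wh\alpha^2)$. This is $O_P(\gamma)$, because $\wh\alpha/\alpha\to_P1$ if $a\ne0$, and $\gamma=1$ if $a=0$. So an error $o_P(n^{-1/2})$ in $\wh D$ contributes $o_P(\gamma)$ to $\sqrt m\,\wh D\wh g$.

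Since $\wh J\succeq m\wh\Sigma$, we have $\norm{u_j}=O_P(m^{-1/2})$. By (\ref{equi}), $\wh D=D+o_P(n^{-1/2})$, where $D$ is defined like $\wh D$ with $Q$ in place of $Q_n$.

Suppose $K=0$. It suffices to show that $D=o_P(n^{-1/2})$. Under (C1), this follows from $D=O_P(1/m)$, which holds because $a(\cdot)$ is locally Lipschitz. Under (C3), $|D|\le C\sum_j\norm{u_j}\,|a(\wh\beta_m)^\top u_j|$ with probability tending to one. Now $\sum_j(\wh a^\top u_j)^2=\wh a^\top\wh J^{-1}\wh a\le\wh v/n$, and $\wh a-a(\wh\beta_m)=O_P(n^{-1/2})$. Hence $D=O_P((mn)^{-1/2})$.

Suppose $K\ne0$. Then $\wh g=s^2e/\norm a+o_P(1)$ and $m\wh J^{-1}=\Pi+\gamma^2ee^\top+o_P(1)$. A second-order expansion of $Q$ at $\beta_0$ gives
\[
mD=\tfrac12\tr(B\,m\wh J^{-1})+o_P(1)=\tfrac12\norm a\tr K+O(\gamma^2)+o_P(1).
\]
Therefore $\sqrt m\,D\wh g=m^{-1/2}\{\frac12(\tr K)e+O(\gamma^2)+o_P(1)\}$, as required.
\end{proof}

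\section{Proofs of the lemmas used to establish optimality}\label{appC}

\begin{proof}[Proof of Lemma \ref{gausslem}]
We combine the second-order bound of \citet{Bh} with the differential inequality method of \citet{HL}. Suppose that $T$ and $\delta$ exist. Then $T(\xi+N)$ is square integrable for every $\xi$. So $\E T(\xi+N)$ is smooth in $\xi$, with gradient $\E[T(\xi+N)N]$ and Hessian $\E[T(\xi+N)(NN^\top-I)]$.

Let $\phi(\xi)=\E T(\xi+N)-g(\xi)$ be the bias. Apply Bessel's inequality to $T(\xi+N)-g(\xi)$, with the orthonormal system $1$, $N_i$, $N_iN_j$ $(i<j)$, $(N_i^2-1)/\sqrt2$. This gives
\[
\phi^2+\norm{\nabla g+\nabla\phi}^2+\tfrac12\norm{A+\nabla^2\phi}_F^2\le\norm{\nabla g}^2+\tfrac12\norm A_F^2-\delta .
\]
Hence $\phi$, $\nabla\phi$ and $\nabla^2\phi$ grow at most linearly, and
\begin{equation}\label{diffineq}
\phi^2+2\mathcal L\phi\le-\delta,\qquad\text{where}\quad\mathcal L\phi(\xi)=(l+A\xi)^\top\nabla\phi(\xi)+\tfrac12\tr(A\nabla^2\phi(\xi)).
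\end{equation}

We average this inequality over a moving Gaussian law. Let $z_0=2\pi/\sqrt\delta$. Choose $R$ so large that $\Omega_z=R\exp(2zA)-I/2$ is positive definite for $0\le z\le z_0$. Let $\mu_z$ solve $\dot\mu_z=l+A\mu_z$ with $\mu_0=0$. Put
\[
\zeta_z=\mu_z+\Omega_z^{1/2}N,\qquad \Psi(z)=\E\phi(\zeta_z).
\]
The matrices $A$ and $\Omega_z$ commute, and $\frac12\dot\Omega_z=A\Omega_z+A/2$. The growth bounds justify differentiation under the expectation and Gaussian integration by parts. These give
\begin{align*}
\Psi'(z)&=\dot\mu_z^\top\E\nabla\phi(\zeta_z)+\tfrac12\tr\{\dot\Omega_z\E\nabla^2\phi(\zeta_z)\},\\
\E\mathcal L\phi(\zeta_z)&=(l+A\mu_z)^\top\E\nabla\phi(\zeta_z)+\tr\{(A\Omega_z+A/2)\E\nabla^2\phi(\zeta_z)\}.
\end{align*}
The two right sides agree. By (\ref{diffineq}) and Jensen's inequality, $\Psi^2+2\Psi'\le-\delta$ on $[0,z_0]$. So the derivative of $\arctan(\Psi/\sqrt\delta)$ is at most $-\sqrt\delta/2$. The arctangent then decreases by at least $\pi$ over $[0,z_0]$, which is impossible.
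\end{proof}

\begin{proof}[Proof of Lemma \ref{reduce}]
We have $V(\vartheta_0)/\sigma^2=y^\top(I+\alpha^2ee^\top)^{-1}y=\norm{y_\perp}^2+\gamma^2y_1^2$ and $\mathcal E/\sigma^2=y_1^2\norm K_F^2/(2m)$. This gives the first two claims. It also shows that $\norm{y_\perp}$ and $\varepsilon\norm y$ are bounded. Since $x^\top(\beta_h-\beta_0)/\sigma=y^\top h$, the third claim follows from Lemma \ref{geom}(ii).

For the last claim, the Cauchy--Schwarz inequality gives, on $\Theta_M$,
\begin{equation}\label{cs}
\Big|\int\varphi\,d(P'-\tP)\Big|\le Mn^{-1/2}\norm\varphi_{L^2(\tP)}\qquad\text{for all }\varphi\in L^2(\tP).
\end{equation}
Hence $a_\vartheta=a(\beta_h)+O(n^{-1/2})$ and $v_\vartheta\to v$. Also $\Sigma_2(\beta_h)\to I$. All these statements are uniform on $\Theta_M$.

Suppose $a=0$. Then $\sqrt{n/(mv)}\,a_\vartheta=\nabla r(h)+O(m^{-1/2})\to0$ by Lemma \ref{geom}(i). So $V(\vartheta)/\sigma^2=\norm y^2+o(1)$, and here $\nabla g_m=y$.

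Suppose now that $a\ne0$. We first show that
\begin{equation}\label{normal}
\Pi a(\beta_h)=\norm a\,K\xi/\sqrt m+o(\varepsilon).
\end{equation}
Note that $n^{-1/2}=o(\gamma)$, since $1/(n\gamma^2)=1/n+d/(mv)$. There are three cases.
\begin{itemize}
\item If $K\ne0$, use $a(\beta_h)=a+Bh/\sqrt m+o(m^{-1/2})$ and $h_1=O(\gamma)+o(1)$.
\item If $K=0$ and (C1) holds, then $\Pi a(\beta_h)=O(m^{-1/2})=o(\gamma)$.
\item If $K=0$ and (C3) holds, then $|a(\beta)^\top(\beta'-\beta)|\le2|Q(\beta')-Q(\beta)|$ on a small fixed ball around $\beta_0$. Also, $Q(\beta_0+u)=Q(\beta_0)$ whenever $u\perp a$ and $\beta_0+u$ is in the ball. Apply the inequality with $\beta=\beta_h$, once with $\beta'=\beta_0$ and once with $\beta'=\beta_0+u$. This gives $|a(\beta_h)^\top u|\le4|Q(\beta_h)-Q(\beta_0)|$, so $\Pi a(\beta_h)=O(n^{-1/2})=o(\gamma)$.
\end{itemize}

By (\ref{normal}), $a_\vartheta$ is parallel to $e+k$, where $k\perp e$ and $k=K\xi/\sqrt m+o(\varepsilon)$. Let $\Pi_\vartheta$ be the orthogonal projection onto $a_\vartheta^\perp$. Then $\Pi_\vartheta\to\Pi$ and $\Pi_\vartheta y=\Pi_\vartheta(y_\perp-y_1k)$. The matrix $\Sigma_2(\beta_h)+na_\vartheta a_\vartheta^\top/(mv_\vartheta)$ lies between $(1\pm o(1))\{I+\alpha^2(I-\Pi_\vartheta)\}$ in the semidefinite order. Therefore
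\begin{align*}
V(\vartheta)/\sigma^2&=(1+o(1))\big\{\norm{\Pi_\vartheta y}^2+\norm{(I-\Pi_\vartheta)\gamma y}^2\big\}\\
&=\norm{y_\perp-y_1K\xi/\sqrt m}^2+\gamma^2y_1^2+o(1)=\norm{\nabla g_m(\xi)}^2+o(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{alt}]
(i) For the matched sample, contiguity and $Z_m-h\to_d\cN(0,I_p)$ follow from (\ref{lan}) and Le Cam's first and third lemmas \citep[Chapter 6]{vdV}. By (\ref{cs}), the unmatched responses have success probability $Q(\beta_0)+O(n^{-1/2})$. So each unmatched observation has $\chi^2$-divergence $O(1/n)$ from its law under $\vartheta_0$. The likelihood ratio of the unmatched data therefore has a bounded second moment. Since the samples are independent, the full likelihood ratio is uniformly integrable, which gives contiguity.

Applying (\ref{cs}) to $\tH(\beta_h^\top\cdot)-\tH(\beta_0^\top\cdot)$ gives $\E_\vartheta W_n=f(h)+o(1)$. The variance of $W_n$ tends to one, and its independent summands are uniformly $O(n^{-1/2})$. Thus $W_n-f(h)\to_d\cN(0,1)$, independently of $Z_m$. The claim on $\Delta_m-\Xi(h)$ follows.

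(ii) Choose $h\in\cH_{\norm\xi+1}$ with $\Xi(h)=\xi$, using Lemma \ref{geom}(iii). Write $f=f(h)$, $q_0=Q(\beta_0)$ and $\psi=\tH(\beta_0^\top\cdot)-q_0$. Define
\[
dP'=\big(1-f\psi/\sqrt{nv}\big)\,d\tP .
\]
The function $\psi$ is bounded and centered, with variance $v-b$. So for large $m$, $P'$ is a probability measure and $(\beta_h,P')\in\Theta_{\norm\xi+1}$. The success probability of the unmatched responses is
\[
\int\tH(\beta_h^\top z)\,dP'(z)=q_0+f\sqrt{\frac vn}-\frac{f\,(v-b+o(1))}{\sqrt{nv}}=q_0+\frac{fb+o(1)}{\sqrt{nv}}.
\]
Expanding the logarithm to second order, the log-likelihood ratios of the unmatched covariates and of the unmatched responses are, up to $o_P(1)$,
\[
-f\sqrt{\frac nv}\,\{Q_n(\beta_0)-q_0\}-\frac{f^2(v-b)}{2v}\qquad\text{and}\qquad f\sqrt{\frac nv}\,(\bY-q_0)-\frac{f^2b}{2v}.
\]
Their sum is $fW_n-f^2/2$. Adding (\ref{lan}) gives the right side of (\ref{crit}) with $\omega=1$. By Lemma \ref{geom}(ii), this equals $\xi^\top\Delta_m-\frac12\norm\xi^2+o_P(1)$.
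\end{proof}

\end{document}
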